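# The worst-case rate of deconvolution with penalised MLE

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Gu and Kenney estimate a density observed with additive error by maximising the log-likelihood, minus a penalty $\lambda\int(f'')^2$, on an interval of length $L$. They bound the uniform error of the reconvolved estimate by a multiple of $(\log n/n)^{1/32}L^{1/8}$. We determine how far this bound can be improved. With the best tuning, and for $L$ above an absolute constant, the worst-case error over all known error distributions and all densities with $\int(f'')^2\le1$ has exact order $\min(1,n^{-1/4}L^{5/16})$. The lower bound holds for all $\lambda$ simultaneously, in problems where a Fourier-based estimator attains $(\log n/n)^{3/8}$. We also show a polynomial loss for certain fixed densities and fixed error distributions, and, in examples that depend on $n$, for integrated squared error.

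## 1 Introduction

When a quantity is recorded with noise, the distribution of the records is a blurred version of the distribution we want. In the additive model we observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\epsilon$. Here $X$ has unknown density $f$, and $\epsilon$ is independent of $X$ with known distribution $\mu$. The observations have density $g=f*\mu$.

The classical estimators of $f$ divide by the characteristic function of $\mu$. Lounici and Nickl (2011) show that a wavelet estimator of this kind attains the minimax rates in the uniform norm, under standard decay conditions on that function. If most observations are recorded exactly, as can happen in the partial contamination model of Hesse (1995), the division is stable and the rates are those for data without error.

Penalised likelihood is an appealing alternative, because it always returns a density. For data without error, rates under various penalties were obtained by Silverman (1982) and Eggermont and LaRiccia (1999). For deconvolution, Cai, Gu and Kenney (2021) use the penalty $\psi(f)=\int(f'')^2$ on an interval of length $L$, and call the result the P-MLE. They allow continuous, discrete and mixed errors, and treat them together by measuring the error of $\hat g=\hat f*\mu$. For twice continuously differentiable $f$, with $g$ having finitely many local maxima, their bound is
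$$\|\hat g-g\|_\infty=O\big((\log n/n)^{1/32}L^{1/8}\big)\quad\text{almost surely.}$$
They also point out that consistency might fail if $L$ grows too quickly. (All comparisons here are with the 2021 text. We have not seen the 2025 journal version.)

Later work gives good rates for related estimators. Kent and Ruppert (2024) combine a derivative penalty with least squares, and Di Marzio et al. (2026) maximise the likelihood over a sieve of mixtures. One might therefore expect a finer analysis to show that the P-MLE is minimax.

In this paper we show that it is not. The exponent $1/32$ can be raised to $1/4$, but no rule for choosing the penalty parameter raises the worst-case exponent further. We find the sharp dependence on $L$ at the same time. The upper bound uses standard likelihood-ratio arguments (Wong and Shen, 1995; van de Geer, 2000). The main contribution is the lower bounds, and we know of no earlier lower bound that separates the P-MLE from the minimax rate.

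Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal on classes with a divergent entropy integral. Our class has a finite entropy integral, and the cause is different. It is related to the fact that Hellinger rates are slower when densities can be close to zero (Birgé, 1986). Errors in a region of very low density are ordinarily harmless in the uniform norm. We show that the convolution can collect them into one large error elsewhere, at a place where $g$ is bounded away from zero.

The paper is arranged as follows. Section 2 defines the estimator. Section 3 states the results and outlines the argument. Section 4 compares the P-MLE with Fourier-based estimation, and Section 5 concludes. The proofs are in the appendix.

## 2 The penalised log-likelihood estimator

Fix an interval $[l,u]$ and put $L=u-l$. Let $\mathcal F$ be the set of densities in the Sobolev space $H^2(\mathbb R)$ that vanish outside $[l,u]$. This encodes the constraints of Cai, Gu and Kenney, including the vanishing of $f$ and $f'$ at the endpoints. We always assume that the true density $f$ lies in $\mathcal F$.

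Write $P_nF=n^{-1}\sum_iF(Y_i)$ and $PF=\int Fg$. For $\lambda>0$ put $\tau=\lambda/n$. The P-MLE $\hat f=\hat f_\lambda$ is the maximiser of
$$P_n\log(f_1*\mu)-\tau\psi(f_1),\qquad f_1\in\mathcal F,$$
and $\hat g=\hat g_\lambda=\hat f_\lambda*\mu$.

For $v\in H^2(\mathbb R)$ we have $\|v\|_\infty^2\le\|v\|_2\|v'\|_2$ and $\|v'\|_2^2\le\|v\|_2\|v''\|_2$. A density also satisfies $\|v\|_2^2\le\|v\|_\infty$. Hence
$$\|v\|_\infty\le\|v\|_2^{3/4}\psi(v)^{1/8},\qquad\text{and}\qquad\|v\|_\infty\le\psi(v)^{1/5}\ \text{ for a density }v.\tag{1}$$
Almost surely $g(Y_i)>0$ for every $i$, so the objective is finite at $f$. By (1), maximising sequences are bounded in $H^2$. A maximiser then exists by weak compactness, and it is unique because $\psi$ is strictly convex on $\mathcal F$.

We use two further facts. First, if $\mu(\{0\})\ge3/4$, a Neumann series gives a convolution inverse $\mu^{-1}$ of total variation at most $2$. In that case
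$$\tfrac12\|\hat f-f\|_\infty\le\|\hat g-g\|_\infty\le\|\hat f-f\|_\infty.\tag{2}$$
Second, multiplying $X$, $\epsilon$, $l$ and $u$ by $\sigma>0$ divides $\psi(f)$ by $\sigma^5$. It rescales the P-MLE in the same way, with $\lambda$ replaced by $\sigma^5\lambda$. Thus the condition $\psi(f)\le1$ only fixes the units.

## 3 Theory

We begin with an upper bound that makes no assumption on the error distribution.

**Theorem 1.** *There are absolute constants $C_1,C_2$ such that the following holds. Let $\mu$ be any probability measure, and let $f\in\mathcal F$ satisfy $\psi(f)\le1$. With probability at least $1-\exp(-n^{1/3}L^{5/6})$, for all $\lambda\ge C_1n^{1/3}L^{5/6}$,*
$$\|\hat g_\lambda-g\|_2^2\le C_2\lambda/n,\qquad\|\hat g_\lambda-g\|_\infty\le C_2\min\{1,(\lambda/n)^{3/8}\}.$$

The smallest permitted $\lambda$ gives uniform error $O(n^{-1/4}L^{5/16})$. Our main result is that this order is sharp.

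**Theorem 2.** *There are positive absolute constants $c,C,n_0,L_0$ such that the following holds for every $n\ge n_0$ and every interval of length $L\ge L_0$. There are a $C^\infty$ density $f\in\mathcal F$ with $\psi(f)\le1$, and a compactly supported $\mu$ with $\mu(\{0\})=3/4$, both depending on $n$ and the interval, such that with probability at least $1-C\exp(-cn^{1/3})$,*
$$\inf_{\lambda>0}\|\hat g_\lambda-g\|_\infty\ge c\min\{1,n^{-1/4}L^{5/16}\}.$$
*Moreover, $[l,u]$ is the smallest closed interval containing the support of $f$.*

The infimum is inside the probability. The theorem therefore covers cross-validation, and even a choice of $\lambda$ made with knowledge of $f$. For $L=L_n\ge L_0$, the two theorems show that $\hat g$ can be made consistent in the uniform norm, uniformly over $\mu$ and over $\psi(f)\le1$, if and only if $L_n=o(n^{4/5})$.

The loss also occurs for a single pair $(f,\mu)$, at every large sample size. Let $0\le\gamma\le1/2$ and $\beta\ge5$. We say that a probability measure $\mu$ on $[0,1]$ has *type $(\gamma,\beta)$* if:

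- $\mu([0,t])\ge ct^\gamma$ for some $c>0$ and all $0<t\le1$;
- on $(0,1]$ it has a density $q$, positive on $(0,1)$, such that $q(1-t)/t^{\beta-1}$ is bounded above and away from zero for $0<t\le1/2$.

**Theorem 3.** *Let $\mu$ have type $(\gamma,\beta)$, let $3/2<s<\beta$, and put*
$$r=\frac{4+\gamma}{10+(9-4\gamma)/s-5/\beta}.$$
*There are $c>0$ and an $s$-Hölder density $f$, supported in $[-3/2,7/2]$ with $\psi(f)<\infty$, such that almost surely, for all sufficiently large $n$,*
$$\inf_{\lambda>0}\|\hat f_\lambda-f\|_\infty\ge c\,n^{-r}/\log n.$$
*This holds simultaneously for all bounded intervals $[l,u]\supseteq[-3/2,7/2]$. If $\mu(\{0\})\ge3/4$, it also holds for $\|\hat g_\lambda-g\|_\infty$.*

Here $s$-Hölder means that the derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$.

Finally we consider the integrated squared error of $\hat f$, the criterion used in the simulations of Cai, Gu and Kenney.

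**Theorem 4.** *There are a fixed interval $[l,u]$, constants $c,C>0$, $C^\infty$ error densities $q^{(n)}$, and $C^\infty$ true densities $f^{(n)}\in\mathcal F$ with $\psi(f^{(n)})\le1$, such that with probability tending to one,*
$$\inf_{\lambda>0}\|\hat f_\lambda-f^{(n)}\|_2^2\ge cn^{-2/3}.$$
*Under the same error densities, a linear kernel estimator $\tilde f$ satisfies $\mathbb E\|\tilde f-f\|_2^2\le Cn^{-4/5}$ for every true density $f\in\mathcal F$ with $\psi(f)\le1$.*

The lower bounds follow a common plan.

1. We put a bump of height $p$ and width $h$ in $f$. The error moves a fraction $p$ of its mass into a nearly empty region $R$ of length $d$. The rest lands where other parts of $f$ already make $g$ large.
2. About $np^2h$ observations fall in $R$. If $\tau\lesssim h^4$, the estimator can afford to give each of them a spike of width $w=(h^4/n)^{1/5}$. When $\mu$ is concentrated near zero and $np^2hw\ll d$, the spikes explain these observations much better than the bump does.
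3. The bump then loses a fraction $p$ of its contribution to the derivative of the log-likelihood. The optimality conditions can only be restored by an error of order $p$.
4. If instead $\tau\gg h^4$, the penalty forces an error of order $p$. Both effects push the bump down, so no value of $\tau$ makes them cancel.

Bounded $\psi(f)$ permits $h=p^{2/3}$, and then $np^2hw\asymp d$ gives $p\asymp n^{-1/4}d^{5/16}$.

## 4 Comparison with Fourier-based estimation

We use Theorem 3 of Lounici and Nickl (2011). Suppose the characteristic function of $\mu$ satisfies $|\chi_\mu(t)|\ge c(1+t^2)^{-\gamma/2}$ for all $t$, where $\gamma\ge0$. Then their linear wavelet estimator has expected uniform error at most
$$C(\log n/n)^{s/(2s+2\gamma+1)}$$
over densities in an $s$-Hölder ball. For a fixed wavelet basis, $C$ depends only on $s,\gamma,c$ and the radius of the ball.

In Theorem 2 we have $|\chi_\mu|\ge1/2$, and the densities with $\psi\le1$ lie in a fixed $3/2$-Hölder ball. The wavelet estimator therefore has error $O((\log n/n)^{3/8})$ for every $L$. When $L\ge n^{4/5}$ it keeps this rate, while the error of the P-MLE stays bounded away from zero.

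The next table gives two cases of Theorem 3 with $s=3$, so that $f''$ is Lipschitz. An exponent $a$ stands for error $n^{-a}$, ignoring logarithms.

| Error distribution | $(\gamma,\beta)$ | P-MLE exponent, at most | Wavelet exponent, at least |
|---|---|---|---|
| $\frac34\delta_0+\frac14\mathrm{Beta}(2,5)$ | $(0,5)$ | $1/3$ | $3/7$ |
| $\mathrm{Beta}(1/4,5)$ | $(1/4,5)$ | $51/140\approx0.364$ | $2/5$ |

In the second row the error density is strictly decreasing on $(0,1)$, so $\operatorname{Im}\chi_\mu(t)>0$ for $t>0$. Its singularity at zero gives $|\chi_\mu(t)|\asymp|t|^{-1/4}$ at infinity. The wavelet bound therefore applies, and this row shows that the loss does not require an atom.

Now take $\mu=\frac34\delta_0+\frac14\mathrm{Beta}(2,\beta)$. As $\beta\to\infty$ and $s\downarrow3/2$, we have $r\to1/4$. So the exponent $1/4$ cannot be improved even in an almost sure statement about each fixed pair with $\psi(f)<\infty$.

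## 5 Conclusion

We have found the exact worst-case order of the uniform error of the reconvolved P-MLE, in both the sample size and the interval length. It is attained with $\lambda\asymp n^{1/3}L^{5/6}$, and it is polynomially slower than the rate available by Fourier inversion in the same examples.

Our results concern the exact maximiser with a known error distribution. The lower bounds need errors that are concentrated near a point, and they make no claim about normal or Laplace errors. One gap remains. If $f$ is both fixed and twice continuously differentiable, Theorem 1 and Theorem 3 with $s\downarrow2$ place the best exponent valid for all $\mu$ between $1/4$ and $8/29$. We have not determined it.

## Appendix: Proofs

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $|\mu_1|$ for the total mass of a measure $\mu_1$.

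Fix an even $C^\infty$ function $B$ with $0\le B\le1$, equal to $1$ on $[-1/4,1/4]$ and positive exactly on $(-1/2,1/2)$. Put
$$b(x)=(1+x^4)B(x),\qquad K(x)=\frac{B(2x)}{\int B(2t)\,dt},\qquad K_h(x)=h^{-1}K(x/h).$$
On $[-1/4,1/4]$ we have $b\ge1$ and $b^{(4)}=24$. The density $K_h$ has support $[-h/4,h/4]$, with $K_h\le C/h$ and $\|K_h^{(4)}\|_1\le Ch^{-4}$.

### A.1 Preliminary results

The first lemma is the penalised form of the gradient condition for mixture likelihoods (Lindsay, 1983). Put $\nu=1-2\tau\psi(\hat f)$, so that $\nu\le1$.

**Lemma 1.** *Let $v\in H^2(\mathbb R)$ be non-negative and vanish outside $[l,u]$. Then*
$$P_n\frac{v*\mu}{\hat g}\le\nu\int v+2\tau\int\hat f''v''.$$
*Equality holds if $v$ is bounded by a constant multiple of $\hat f$.*

*Proof.* The density $(\hat f+tv)/(1+t\int v)$ lies in $\mathcal F$ for $t\ge0$. The derivative of the objective along this path at $t=0$ is
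$$P_n\frac{v*\mu}{\hat g}-\int v-2\tau\int\hat f''v''+2\tau\psi(\hat f)\int v,$$
and it must be non-positive. If $v\le C\hat f$, small negative $t$ is also allowed, so the derivative is zero. ∎

Next we need a cut-off inequality of Caccioppoli type.

**Lemma 2.** *Let $\theta$ be smooth and supported in an interval $I$, with $0\le\theta\le1$, $|\theta'|\le C/d$ and $|\theta''|\le C/d^2$. For all $v\in H^2(\mathbb R)$,*
$$\int v''(\theta^4v)''\ge-Cd^{-4}\int_Iv^2.$$

*Proof.* Put $a_2=\|\theta^2v''\|_2$, $a_1=d^{-1}\|\theta v'\|_2$ and $a_0=d^{-2}\|v\|_{L^2(I)}$. By the product rule and Cauchy–Schwarz, the left side is at least $a_2^2-Ca_2a_1-Ca_2a_0$. The identity
$$\int\theta^2(v')^2=-\int v\,(\theta^2v''+2\theta\theta'v')$$
gives $a_1^2\le a_0a_2+Ca_0a_1$, and hence $a_1\le\sqrt{a_0a_2}+Ca_0$. The left side is therefore at least $a_2^2-Ca_2^{3/2}a_0^{1/2}-Ca_2a_0$. By Young's inequality this is at least $-Ca_0^2$. ∎

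### A.2 Proving the upper bound

*Proof of Theorem 1.* We use the entropy bound of Birman and Solomjak (1967). The functions in $H^2(\mathbb R)$ that vanish outside $[0,1]$ and have $\psi\le1$ can be covered by $\exp(Ct^{-1/2})$ uniform balls of radius $t$, for every $t>0$. After rescaling, $\mathcal F_2=\{f_1\in\mathcal F:\psi(f_1)\le2\}$ can be covered by $\exp(CL^{3/4}t^{-1/2})$ such balls.

Put $\eta=L^{5/6}n^{-2/3}$ and $t=\eta/(2L)$, so that the number of balls is at most $e^{Cn\eta}$. For each ball that meets $\mathcal F_2$, take its upper envelope on $[l,u]$ and convolve it with $\mu$. This gives at most $e^{Cn\eta}$ non-negative functions $V$ with $\int V\le1+\eta$. Every $g_1=f_1*\mu$ with $f_1\in\mathcal F_2$ lies below one of them.

Write $\mathsf H^2(v_1,v_2)=\int(\sqrt{v_1}-\sqrt{v_2})^2$. Markov's inequality, applied to $\prod_i(V/g)^{1/2}(Y_i)$, shows that with probability at least $1-e^{-nx}$,
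$$P_n\log\frac Vg\le2\log\int\sqrt{Vg}+2x\le2\int\sqrt{Vg}-2+2x\le\eta-\mathsf H^2(V,g)+2x.$$
If $g_1\le V$, then $\mathsf H^2(V,g_1)\le\eta$, so $\mathsf H^2(V,g)\ge\frac12\mathsf H^2(g_1,g)-\eta$. Take $x=(C+1)\eta$ and use a union bound. With probability at least $1-e^{-n\eta}$,
$$P_n\log\frac{g_1}g\le C_0\eta-\tfrac12\mathsf H^2(g_1,g)\qquad\text{for all }f_1\in\mathcal F_2,\tag{3}$$
where $C_0$ is absolute.

Work on this event, and let $\tau\ge2C_0\eta$. Suppose $\psi(\hat f)>2$. Then some $f_1$ on the segment from $f$ to $\hat f$ has $\psi(f_1)=2$. By concavity its objective is at least that of $f$, so $P_n\log(g_1/g)\ge\tau$. This contradicts (3), so $\hat f\in\mathcal F_2$.

Comparing $\hat f$ with $f$ gives $P_n\log(\hat g/g)\ge-\tau$, and (3) then gives $\mathsf H^2(\hat g,g)\le3\tau$. By (1), both $g$ and $\hat g$ are bounded by $2^{1/5}$. Hence $\|\hat g-g\|_2^2\le C\tau$. Finally $\psi(\hat g-g)\le\psi(\hat f-f)\le6$, so (1) gives $\|\hat g-g\|_\infty\le C\tau^{3/8}$. ∎

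### A.3 A criterion for a large error

In this subsection $0\in\operatorname{supp}\mu$, and $p,h\in(0,1]$ satisfy $nh\ge1$. Let $d\ge2h$ and put
$$w=(h^4/n)^{1/5},\qquad\text{so that}\qquad w\le h\quad\text{and}\quad h^4w^{-4}=nw.$$
Let $R$ be a closed interval of length $d$. Let $R^+$ be the concentric interval of length $3d$, and assume $R^+\subseteq[l,u]$. Define
$$N=\#\{i:Y_i\in R^++\operatorname{supp}\mu\},\qquad S=P_n\frac{1_R}{\hat g}.$$
With a positive true density $g$ in place of $\hat g$, the quantity $S$ would have mean $d$. The next lemma expresses overfitting by showing that $S$ can be much smaller.

**Lemma 3.** *Let $A\ge1$. Suppose $N\le Anp^2h$, $\tau\le Ah^4$, $\nu\ge1/2$ and $\int_{R^+}\hat f^2\le3p^2d$. Then*
$$\mu([-w/4,w/4])\,S\le C_A\,np^2hw,$$
*where $C_A$ depends only on $A$.*

*Proof.* Let $R'$ be the interval of length $2d$ concentric with $R$. Choose $\theta$ as in Lemma 2, supported in $R^+$ and equal to $1$ on $R'$. The ratio $((\theta^4\hat f)*\mu)/\hat g$ is at most $1$, and it vanishes at observations outside $R^++\operatorname{supp}\mu$. The equality case of Lemma 1, together with Lemma 2, gives
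$$\tfrac12\int_{R'}\hat f\le\nu\int\theta^4\hat f\le\frac Nn+C\tau d^{-4}\int_{R^+}\hat f^2\le C_Ap^2h.$$

Let $E$ be the set of observations in $R$, and put $v=1_{E+[-w/2,w/2]}*K_w$. This function is non-negative, supported in $R'$, and equal to $1$ within distance $w/4$ of $E$. It satisfies $\int v\le Nw$ and $|v^{(4)}|\le Cw^{-4}$. Lemma 1 and two integrations by parts give
$$\mu([-w/4,w/4])\,S\le P_n\frac{v*\mu}{\hat g}\le Nw+C\tau w^{-4}\int_{R'}\hat f\le C_Anp^2hw.\qquad∎$$

**Proposition 4.** *For each $A\ge1$ there is $\kappa=\kappa(A)>0$ with the following property. Let $0\le\gamma\le1/2$ and $0<\Delta\le\kappa p$. Write $\mu=\mu_1+\mu_2$ with $\mu_1,\mu_2\ge0$, and let $\varphi=K_h(\cdot-x_0)$ and $\varphi_0=K(\cdot-x_1)$. Suppose that:*

*(a) $f=p\,b((\cdot-x_0)/h)$ on $\operatorname{supp}\varphi$, $f$ is a positive constant on $\operatorname{supp}\varphi_0$, and $f=0$ on $R^+$;*

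*(b) $\mu([-w/4,w/4])\ge w^\gamma/A$;*

*(c) $\varphi*\mu_2\le(Ap/d)1_R$ and $N\le Anp^2h$;*

*(d) whenever $f_1\in\mathcal F$ has $\|f_1-f\|_\infty\le\Delta$ and $g_1=f_1*\mu$ is positive at every observation,*
$$P_n\frac{\varphi_0*\mu}{g_1}\ge\max\Big\{\frac34,\ P_n\frac{\varphi*\mu_1}{g_1}+\frac pA\Big\};$$

*(e) $np^2hw^{1-\gamma}\le\kappa d$.*

*Then $\|\hat f_\lambda-f\|_\infty>\Delta$ for every $\lambda>0$.*

*Proof.* Suppose that $e=\hat f-f$ has $\|e\|_\infty\le\Delta$ for some $\lambda$. By (a), $|\int\hat f''\varphi_0''|=|\int e\varphi_0^{(4)}|\le C\Delta$. Lemma 1 therefore gives
$$\nu\ge P_n\frac{\varphi_0*\mu}{\hat g}-C\tau\Delta.\tag{4}$$
We may assume $\kappa\le1/2$. Then $\hat f\ge p/2$ on $\operatorname{supp}\varphi$, so
$$\hat f\ge cph\,\varphi.\tag{5}$$
Also
$$\int\hat f''\varphi''=\int f^{(4)}\varphi+\int e\varphi^{(4)}\ge(24p-C\Delta)h^{-4}.$$
Put $T=P_n[(\varphi*\mu_2)/\hat g]$. By (5), the equality case of Lemma 1 applies to $\varphi$, and gives
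$$P_n\frac{\varphi*\mu_1}{\hat g}+T\ge\nu+2\tau(24p-C\Delta)h^{-4}.$$
Combine this with (4) and (d). For small $\kappa$ we obtain
$$T\ge p/A+\tau ph^{-4}.\tag{6}$$

We now bound $T$ from above in two ways. By (5), $\hat g\ge cph\,(\varphi*\mu_2)$. Hence (c) gives $T\le CN/(nph)\le CAp$, and (6) forces $\tau\le CAh^4$. By (4) and (d), it follows that $\nu\ge3/4-CA\kappa\ge1/2$ for small $\kappa$.

Since $\hat f\le\Delta\le p$ on $R^+$, Lemma 3 applies with $CA$ in place of $A$. With (b) and (e) it gives $S\le C_A\kappa d$. Then (c) gives $T\le ApS/d\le C_A\kappa p$. For small $\kappa$ this contradicts (6). ∎

### A.4 Constructing the worst case

*Proof of Theorem 2.* By the scaling remark in Section 2, it is enough to treat $L\ge34$ with $\psi(f)$ bounded by an absolute constant. Put $d=(L-1)/33\ge1$ and $D=3d$. Translate so that $[l,u]=[-2D-\frac12,\,9D+\frac12]$. For a constant $c_*\le1/8$ to be chosen, let
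$$p=c_*\min\{1,d^{5/16}n^{-1/4}\},\qquad h=p^{2/3}.$$
Then $h\le1/4$, and $nh\ge1$ for large $n$. Define
$$f(x)=p\,b(x/h)+a\sum_{j\in\{-2,-1,1,9\}}B(x-jD),$$
where $a\in[1/5,1/2]$ makes $f$ a density. The summands have disjoint supports, so $\psi(f)=\psi(b)+4a^2\psi(B)\le C$. Let $\mu=\mu_1+\mu_2$, where
$$\mu_1=\tfrac34\delta_0+\big(\tfrac18-\tfrac p2\big)(\delta_{2D}+\delta_{3D}),\qquad\mu_2=p\cdot\mathrm{Uniform}\big[5D-\tfrac d4,\,5D+\tfrac d4\big].$$
We apply Proposition 4 with $\gamma=0$, $x_0=0$, $x_1=9D$ and $R=[5D-d/2,\,5D+d/2]$. Conditions (a) and (b) are immediate, and $\varphi*\mu_2\le(2p/d)1_R$. The constants below do not depend on $c_*$.

**The count $N$.** The variable $X$ lies within $d/2$ of $jD$ for some $j\in\{-2,-1,0,1,9\}$. The error lies within $d/4$ of $iD$ for some $i\in\{0,2,3,5\}$. Every point of $R^++\operatorname{supp}\mu$ lies within $7d/4$ of $5D$, $7D$, $8D$ or $10D$.

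Since $d/2+d/4+7d/4<D$, an observation is counted in $N$ only if $i+j\in\{5,7,8,10\}$. This forces $(j,i)=(0,5)$. Hence $\mathbb EN\le2np^2h$. By Chernoff's inequality, $N\le4np^2h$ with probability at least $1-e^{-cnp^2h}$, which gives (c).

**Condition (d).** The function $\varphi_0*\mu_2$ is supported in $[14D-d/2,\,14D+d/2]$, which lies to the right of $u+3D$. On this interval every $f_1\in\mathcal F$ has $g_1=f_1*\mu_2\le2p/d$. Therefore, at the observations,
$$\frac{\varphi_0*\mu_2}{g_1}\ge F:=\frac d{2p}\,\varphi_0*\mu_2,\qquad0\le F\le1.$$
Since $f\ge c\varphi_0$, we have $g\ge c\,\varphi_0*\mu_2$. By Cauchy–Schwarz,
$$PF\ge\frac{cd}{2p}\int(\varphi_0*\mu_2)^2\ge\frac{cp}2.$$
So for an absolute $c_1\in(0,1/8]$, we have $P_nF\ge2c_1p$ with probability at least $1-e^{-cnp}$.

Next, $g\ge a/16$ on the support of $\varphi_0*\mu_1$. The same bound holds on the support of $\varphi*\mu_1$, because
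$$0=-2D+2D,\qquad2D=-D+3D,\qquad3D=D+2D.$$
Thus $(\varphi*\mu_1)/g$ and $(\varphi_0*\mu_1)/g$ both have mean $1-p$, and their values and variances are at most $C/h$. By Bernstein's inequality, both empirical means are within $c_1p/4$ of $1-p$, with probability at least $1-4e^{-cnp^2h}$.

If $\|f_1-f\|_\infty\le\Delta$ and $\Delta$ is small, then $|g/g_1-1|\le C\Delta$ on these two supports. Hence
$$P_n\frac{\varphi_0*\mu}{g_1}\ge1-p+\tfrac74c_1p-C\Delta,\qquad P_n\frac{\varphi*\mu_1}{g_1}\le1-p+\tfrac14c_1p+C\Delta.$$
This gives (d) with an absolute $A$, when $\Delta$ is a sufficiently small absolute multiple of $p$.

**Condition (e).** We have $np^2hw=n^{4/5}p^{16/5}\le c_*^{16/5}d$. So (e) holds once $c_*^{16/5}\le\kappa(A)$.

With $c_*$ now fixed, $np^2h\ge cn^{1/3}$ and $d\asymp L$. Proposition 4 and (2) complete the proof. ∎

### A.5 Constructing a fixed example

*Proof of Theorem 3.* Constants may now depend on $\mu$ and $s$. Put
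$$d_j=2^{-j},\qquad p_j=d_j^{\beta},\qquad h_j=p_j^{1/s}.$$
Since $s<\beta$, we can choose $j_0\ge3$ with $h_j\le d_j/4$ for all $j\ge j_0$. Define
$$f(x)=a\{B(x+1)+B(x-3)\}+\sum_{j\ge j_0}p_j\,b\Big(\frac{x+d_j}{h_j}\Big),$$
where $a>0$ makes $f$ a density. The bumps have disjoint supports in $(-1/4,0)$. They have a common $s$-Hölder bound because $p_j=h_j^s$, so $f$ is $s$-Hölder. Also $\psi(f)\le C+C\sum_jp_j^{2-3/s}<\infty$.

For large $n$, let $k$ be the smallest index with $p_k\le c_*n^{-r}$, where $c_*$ is a small constant to be chosen. Then $p_k\asymp n^{-r}$ and $k\asymp\log n$. We apply Proposition 4 with
$$p=p_k,\quad h=h_k,\quad d=2d_k,\quad x_0=-d_k,\quad x_1=-1,\quad R=\big[1-\tfrac52d_k,\,1-\tfrac12d_k\big].$$
Let $\mu_2$ be the restriction of $\mu$ to $[1-d_k,1]$, and let $\mu_1=\mu-\mu_2$. Then $|\mu_2|\ge4c_1p$ for some $c_1>0$. Take $\Delta=c_2p/k$, with $c_2$ small. The constant $A$ found below does not depend on $c_*$ or $c_2$.

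**Conditions (a), (b) and (e).** The first two are immediate. By the definition of $r$,
$$\frac{np^2hw^{1-\gamma}}d=\tfrac12\,(n^rp)^{(4+\gamma)/(5r)},$$
so (e) holds for small $c_*$. We also have $r(2+1/s)<1$, since this is equivalent to $5/\beta<(1-\gamma)(2+5/s)$. Thus $np^2h$ grows like a positive power of $n$. In particular $nh\ge1$ for large $n$.

**Condition (c).** The function $\varphi*\mu_2$ is supported in $R$ and is at most $Cd_k^{\beta-1}\le Cp/d$. We have
$$R^++\operatorname{supp}\mu=\big[1-\tfrac92d_k,\,2+\tfrac32d_k\big].$$
If $X>0$, then $Y\ge5/2$, so $Y$ is outside this set. An observation in the set therefore needs both $X\in[-\frac92d_k,0]$ and $\epsilon\ge1-\frac92d_k$. These independent events have probabilities at most $Cph$ and $Cp$. So $N\le Cnp^2h$ with probability at least $1-e^{-cnp^2h}$.

**Condition (d).** The density $g$ is continuous. It is positive on $(-3/2,1)$, because $f$ has positive mass in $(y-1,y)$ for each such $y$. Hence $g\ge c$ on $[-5/4,\,1-t_0]$, where $t_0=d_{j_0}$. This interval contains the support of $\varphi_0*\mu$. By Hoeffding's inequality, with probability at least $1-e^{-cnp^2}$, every $f_1$ in (d) satisfies
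$$P_n\frac{\varphi_0*\mu}{g_1}\ge(1-C\Delta)\,P_n\frac{\varphi_0*\mu}{g}\ge1-c_1p-C\Delta.\tag{7}$$

Every such $f_1$ also satisfies $g_1\ge\underline g:=(f-\Delta)_+*\mu$. It remains to bound $P_nF$, where $F=(\varphi*\mu_1)/\underline g$ on the support of $\varphi*\mu_1$ and $F=0$ elsewhere. At points $y\le1-t_0$ of this support,
$$F\le C/h,\qquad g/\underline g\le1+C\Delta.\tag{8}$$

The other points of the support have the form $y=1-t$ with $\frac74d_k\le t<t_0$. Only values $x\in[-t,0]$ contribute to $g(y)$, and for these $q(y-x)\le Ct^{\beta-1}$. The bumps that meet $[-t,0]$ have total width at most $Ct^{\beta/s}$. Consequently
$$(\varphi*\mu_1)(y)\le Ct^{\beta-1},\qquad g(y)-\underline g(y)\le C\Delta\,t^{\beta-1+\beta/s}.$$
Choose $j$ with $t/3<d_j\le2t/3$. Then $j_0\le j\le k$. On the central half of bump $j$ we have $f-\Delta\ge p_j/2$ and $t+x\ge t/4$. Thus $\underline g(y)\ge ct^{\beta-1}t^{\beta+\beta/s}$, which gives
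$$F(y)\le Ct^{-\beta-\beta/s},\qquad g(y)/\underline g(y)\le1+C\Delta t^{-\beta}\le C.\tag{9}$$

From (8) and (9) we obtain $\|F\|_\infty\le C/(ph)$, and
$$PF\le|\mu_1|+C\Delta+C\Delta\int_{d_k}^{t_0}\frac{dt}t\le1-4c_1p+Cc_2p,$$
$$PF^2\le\frac Ch+C\int_{d_k}^{t_0}t^{-1-\beta/s}\,dt\le\frac Ch.$$
Bernstein's inequality gives $P_nF\le1-3c_1p+Cc_2p$ with probability at least $1-e^{-cnp^2h}$. For small $c_2$ and large $n$, this and (7) imply (d).

The exceptional events do not involve $\lambda$ or $[l,u]$, and their probabilities are summable in $n$. Proposition 4 and the Borel–Cantelli lemma give the bound for $\hat f$. The bound for $\hat g$ follows from (2). ∎

### A.6 Proving the bound for integrated squared error

*Proof of Theorem 4.* As before, it is enough to have $\psi(f)\le C$. Take the construction of Section A.4 with $d=1$. Thus $p=c_*n^{-1/4}$, $h\asymp n^{-1/6}$ and $w\asymp n^{-1/3}$. Replace the error distribution by the smooth density
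$$q=q_1+q_2,\qquad q_i=\mu_i*K_w.$$
The quantities $g,\hat g,N,S$ now refer to this error density.

**The linear estimator.** Let $t=n^{-1/5}$ and $\tilde f=P_n*K_t*\mu^{-1}$, where $\mu=\mu_1+\mu_2$ is the unsmoothed measure. Its mean is $f*K_w*K_t$. Since $K$ is even, the integrated squared bias is at most $C(w^4+t^4)\psi(f)$. The integrated variance is at most $4\|K_t\|_2^2/n$. Both are $O(n^{-4/5})$.

**The events.** Let $U=[-h,h]\cup\operatorname{supp}\varphi_0$. Smoothing enlarges supports by only $w/4$. For large $n$, the arguments of Section A.4 therefore still give $g\ge c$ on $U+\operatorname{supp}q_1$. They also show, after reducing $c_1$, that with probability tending to one,
$$N\le4np^2h,\qquad P_n\frac{\varphi_0*q_2}{\hat g_\lambda}\ge2c_1p\quad\text{for all }\lambda.\tag{10}$$

Cover the support of $g$ by $O(1/w)$ intervals of length $w$, and apply Chernoff's inequality to each. With probability tending to one, $\sup_xP_nK_w(\cdot-x)\le C$. By Jensen's inequality, this implies
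$$P_n(K_w*v)^2\le C\|v\|_2^2\qquad\text{for all }v\in L^2.\tag{11}$$

For $x\in U$, the variable $\omega(x)=P_n[q_1(\cdot-x)/g]$ has mean $1-p$ and variance at most $C/(nw)=o(p^2)$. Fix a small $\xi>0$. By Markov's inequality, with probability tending to one,
$$\|\omega-(1-p)\|_{L^2[-h,h]}\le\xi p\sqrt h,\qquad\int\varphi_0\,\omega\ge1-p-\xi p.\tag{12}$$
We work on the intersection of these events. The constants below do not depend on $\xi$ or $c_*$, although the required size of $n$ does.

**The contradiction.** Suppose that $e=\hat f-f$ has $\|e\|_2\le\xi p\sqrt h$ for some $\lambda$. Then
$$\|\hat g-g\|_\infty\le\|K_w\|_2\|e\|_2=O(n^{-1/6}),$$
so $\hat g\ge c$ on $U+\operatorname{supp}q_1$. For non-negative $v$ supported in $U$, Cauchy–Schwarz and (11) give
$$\Big|P_n\frac{v*q_1}{\hat g}-\int v\omega\Big|\le CP_n\big[(v*q_1)\,|e*q|\big]\le C\|v\|_2\|e\|_2.\tag{13}$$
Apply Lemma 1 to $\varphi_0$, using (10), (12), (13) and $|\int\hat f''\varphi_0''|\le C\|e\|_2$. This gives
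$$\nu\ge1-p+2c_1p-C\xi p(1+\tau).\tag{14}$$

Choose $\theta$ as in Lemma 2 at scale $h$, supported in $[-h,h]$ and equal to $1$ on $[-h/2,h/2]$. Put
$$f_b=p\,b(\cdot/h),\qquad v=\theta^4\hat f=f_b+\theta^4e,\qquad m=\int v.$$
For small $\xi$ we have $cph\le m\le Cph$ and $\|v\|_2\le Cp\sqrt h$. By Lemma 2,
$$\int\hat f''v''=\psi(f_b)+2\int ef_b^{(4)}+\int e''(\theta^4e)''\ge(\psi(b)-C\xi)\,p^2h^{-3}.$$
Put $T=P_n[(v*q_2)/\hat g]$. The equality case of Lemma 1, with (12) and (13), gives
$$\nu m+2\tau\int\hat f''v''\le(1-p)m+C\xi p^2h+T.$$
Substituting (14) and taking $\xi$ small, we find
$$T\ge cp^2h\,(1+\tau h^{-4}).\tag{15}$$

For large $n$ the function $v*q_2$ is supported in $R$, and it is at most $\hat g$. Hence $T\le N/n\le4p^2h$. By (15) we get $\tau\le Ch^4$, and then (14) gives $\nu\ge1/2$. Also $\int_{R^+}\hat f^2\le\|e\|_2^2\le p^2$, and $q$ gives mass at least $3/4$ to $[-w/4,w/4]$. Lemma 3 therefore yields
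$$S\le Cnp^2hw=Cc_*^{16/5}.$$
Since $v*q_2\le2pm$, it follows that $T\le2pmS\le Cc_*^{16/5}p^2h$. For small $c_*$ this contradicts (15). Thus, for every $\lambda$,
$$\|\hat f_\lambda-f\|_2^2>\xi^2p^2h=\xi^2c_*^{8/3}n^{-2/3}.\qquad∎$$
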